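\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{\bf A Chi-Square Bound for the Exact Multinomial Test and Fisher's Exact Test at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact multinomial test and Fisher's exact test for contingency tables order samples by their probability. Both become expensive as the number $d$ of degrees of freedom grows. This work proves that their chi-square approximation is then conservative: if $\alpha\le\frac12$ and $d\ge C\log(1/\alpha)$ for an absolute constant $C$, an asymptotic $p$-value of at most $\alpha$ implies an exact $p$-value of at most $\alpha$. This holds for every sample size, every null distribution and all margins. Neither the statistic nor the critical value is corrected, and there is no condition on expected counts. The order $\log(1/\alpha)$ is optimal, and the statement is false for Pearson's chi-square and the log-likelihood ratio.

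As applications, a necessary and sufficient condition for the accuracy of the approximation in high dimensions is derived, together with closed-form confidence regions of guaranteed coverage. The constant $C$ is not evaluated.
\end{abstract}

\section{Introduction}

Tests on counts come in two versions. Exact tests keep their level, but their cost grows quickly with the number of cells. Asymptotic tests are cheap, but may reject too often, and their use is governed by rules of thumb on expected counts \citep{Coc54}. Two classical exact tests regard a sample as extreme if it is improbable. These are the exact multinomial test and Fisher's exact test, as extended to general two-way tables by \citet{FH51}. Algorithms are given by \citet{MP83}, \citet{Res23} and \citet{Abr26}, who also computes certified numerical bounds for problems that are too large to be solved exactly.

\citet{Res23} normalized the multinomial log-probability to obtain the \emph{probability mass statistic} and proved that it has a chi-square limit. In his simulation with five categories and sample size 100, the asymptotic $p$-values exceeded the exact ones, apart from rare cases above $0.9$. The two standard statistics did not behave in this way. This raises the question whether an asymptotic test can have the guarantee of an exact test for all sample sizes and null hypotheses at once. The present work shows that it can, for multinomial samples as well as tables, provided that the degrees of freedom exceed a constant multiple of $\log(1/\alpha)$.

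Earlier finite-sample results are of a different kind. Error bounds for the chi-square approximation, such as the rate $1/n$ of \citet{GU03} for Pearson's statistic and the bounds of \citet{Gau22} for power divergence statistics, leave the sign of the error open and deteriorate with small expected counts. Concentration inequalities for the log-likelihood ratio hold uniformly in the null hypothesis \citep{MJTNW20,Agr20,GR21}, but do not give the asymptotic critical value. For example, \citet{Agr20} bounds the moment generating function by that of a chi-square distribution with twice the degrees of freedom. The centered inequalities of \citet{BP21} and \citet{Agr22} lose constant factors in the deviations. For the log-density of a continuous log-concave distribution in dimension $d$, the optimal comparison also involves $2d$ degrees of freedom \citep{FMW16}. The bound proven here is the tail of the limiting distribution itself.

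The proof rests on the observation that the probability mass statistic has a negative bias. A cell with expected count $e$ lowers the mean by about $1/(1+e)$. When the cells are revealed in increasing order of expectation, this bias outweighs the other deviations from normality, as long as they are measured by slowly varying test functions. The accumulated bias also outweighs the effect of the lattice, which is controlled by a bounded number of large cells.

Section \ref{Sec:2} states the result and shows that it is sharp. The proof is given in Section \ref{Sec:3}, with technical details in the appendices. Section \ref{Sec:4} contains the applications.

\section{Probability Mass Tests and Their Chi-Square Approximation}\label{Sec:2}

Let $\Lambda(x)=\log\Gamma(x+1)$ and $Q_k(t)=\P(\chi^2_k\ge t)$, and let $\chi^2_{k,1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi_k^2$. Two null distributions are considered.

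In the \emph{multinomial model}, $X\sim\mathcal M_m(n,\pi)$ counts the outcomes of $n\ge1$ trials in $m\ge2$ categories with probabilities $\pi_j>0$. The expected counts are $e_j=n\pi_j$, there are $d=m-1$ degrees of freedom, and the probability mass statistic of \citet{Res23} is
$$T(x)=2\sum_{j}\big(\Lambda(x_j)-\Lambda(e_j)-(x_j-e_j)\log\pi_j\big).$$
In the \emph{table model}, $X$ is an $r\times m$ table, $r,m\ge2$, with fixed row totals $n_i\ge0$, column totals $n_j'\ge0$ and grand total $N\ge1$, and $\P(X=x)$ is proportional to $1/\prod_{i,j}x_{ij}!$. The expected counts are $e_{ij}=n_in'_j/N$, there are $d=(r-1)(m-1)$ degrees of freedom, and
$$T(x)=2\sum_{i,j}\big(\Lambda(x_{ij})-\Lambda(e_{ij})\big).$$
In both models $T(x)=-2\log(f(x)/f(e))$, where $f$ is the probability mass function, extended to real arguments by the Gamma function. Hence
$$p(x):=\P(T(X)\ge T(x))$$
is the $p$-value of the exact multinomial test or of Fisher's exact test, respectively. The asymptotic $p$-value is $\tilde p(x):=Q_d(T(x))$. Write $T=T(X)$, and measure sparseness by
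$$S:=\sum_{\text{cells}}\frac1{1+e},$$
where $e$ is the expected count of the cell.

\begin{Thm}\label{Thm:Main}
There are absolute constants $\kappa\in(0,1)$ and $d_0$ such that, in either model with $d\ge d_0$,
$$\P(T+\kappa S\ge t)\le Q_d(t)\qquad\text{for all }t\in(d-1,(1+\kappa)d\,].$$
\end{Thm}

\begin{Cor}\label{Cor:Valid}
There is an absolute constant $C_*$ such that the following holds in either model. If $\alpha\in(0,\frac12]$ and $d\ge C_*\log(1/\alpha)$, then
$$\P(T\ge\chi^2_{d,1-\alpha})\le\alpha,$$
and so $\tilde p(x)\le\alpha$ implies $p(x)\le\alpha$. In particular,
$$p(x)\le\tilde p(x)\qquad\text{whenever}\qquad \exp(-d/C_*)\le\tilde p(x)\le\tfrac12.$$
\end{Cor}

\begin{proof}
The median of $\chi^2_d$ exceeds $d-1$ \citep{CR86}, and Chernoff's bound
\begin{equation}\label{Eq:Chernoff}
Q_d(yd)\le(ye^{1-y})^{d/2},\qquad y\ge1,
\end{equation}
gives $Q_d((1+\kappa)d)\le e^{-\kappa^2d/8}$. For $C_*=\max(8/\kappa^2,d_0/\log2)$, Theorem \ref{Thm:Main} therefore applies to $t=\chi^2_{d,1-\alpha}$. For the last claim, take $\alpha=\tilde p(x)$.
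\end{proof}

In the multinomial model, $T$ converges in distribution to $\chi^2_d$ as $n\to\infty$ \citep[Theorem 1]{Res23}. Under the condition of the corollary, the supremum of the size over all $n$ and $\pi$ thus equals $\alpha$, and no smaller critical value can be used. As vanishing margins are permitted, conditioning on the margins shows that the corollary also covers the usual sampling schemes for tests of independence and homogeneity.

\subsection{Sharpness and other test statistics}

Neither the condition on $d$ nor the choice of statistic can be dispensed with.

\begin{Prop}\label{Prop:Sharp}
Consider the multinomial model.
\begin{enumerate}[label=\alph*)]
\item There is an absolute constant $c_*>0$ such that, whenever $6\le d\le c_*\log(1/\alpha)$, some $n$ and $\pi$ satisfy $\P(T\ge\chi^2_{d,1-\alpha})>\alpha$.
\item Fix $\alpha\in(0,1)$, and take the supremum over $n$ and $\pi$ of the size of the test with critical value $\chi^2_{d,1-\alpha}$. As $d\to\infty$, its lower limit is at least $1-1/e$ for Pearson's chi-square and equals $1$ for the log-likelihood ratio.
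\end{enumerate}
\end{Prop}

\begin{proof}
Let $t=yd=\chi^2_{d,1-\alpha}$.

a) Since $Q_d(y_0d)\ge Q_1(y_0)^d$, the value $y$ exceeds any given constant $y_0$ if $c_*$ is small. Let $\pi_1=\dots=\pi_d=1/n$ and $n\to\infty$. For fixed $x_1,\dots,x_d$, the statistic tends to $T_\infty=2\sum_{j\le d}\log x_j!$, and the probability of the sample tends to $e^{-d-T_\infty/2}$. Choose any $x_1,\dots,x_{d-1}\le y/(2\log y)$, each of which contributes at most $y$, and then the least $x_d$ with $T_\infty>t$. Then $x_d\le t$ and $T_\infty\le t+2\log t$. Using $t\le ye^d$ and $d-2\ge2d/3$, these samples have limiting probability at least
$$\Big(\frac y{2\log y}\Big)^{d-1}\frac{e^{-d-t/2}}t\ge\Big(\frac{y^{2/3}}{2e^2\log y}\Big)^de^{-t/2}.$$
For large $y$, this exceeds $(ey)^{d/2}e^{-t/2}$, which is at least $\alpha$ by \eqref{Eq:Chernoff}.

b) Here $y\to1$. If $d$ categories have expected count $1/(t+2)$, a single hit in one of them takes Pearson's statistic above $t$. This has probability at least $1-e^{-d/(t+2)}$. For $\pi$ as in a), the log-likelihood ratio statistic is at least $2\sum_{j\le d}(X_j\log X_j-X_j+1)$. As $n\to\infty$, the $X_j$ tend to independent copies of a Poisson variable $Y$ with mean one. Since $2\E(Y\log Y)=2\E\log(Y+1)>1.1$, the claim follows from the law of large numbers.
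\end{proof}

\subsection{Reduction to tables}\label{Sec:Reduction}

It suffices to prove Theorem \ref{Thm:Main} for tables. Consider $2\times m$ tables with $n_1=n$ and $n_j'/N\to\pi_j$ as $N\to\infty$. The first row converges in distribution to $\mathcal M_m(n,\pi)$. If it equals $x$, the second row contributes $-2\sum_j(x_j-n\pi_j)\log\pi_j+o(1)$ to $T$ and $o(1)$ to $S$. Thus $T$ and $S$ converge to their multinomial counterparts on a finite sample space. Applying the theorem at $t-\delta$ and letting $N\to\infty$ and then $\delta\downarrow0$ gives the multinomial case.

\section{Tail Bounds via Comparison of Increments}\label{Sec:3}

Throughout this section, $X$ follows the table model with w.l.o.g.\ $r\le m$ and $n_1\le\dots\le n_r$. In particular, $m\ge\sqrt d$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, whereas numbered constants are fixed. Let $\eta=1/200$, and let $Z$ be standard normal and independent of $X$. For $s>0$, define
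$$\Cs:=\{\phi\in C^2(\R):\ |\phi''|\le s\phi'\}.$$
Such classes are known from stochastic dominance under bounded risk aversion \citep{Mey77}. The following theorem, which is proven in Section \ref{Sec:Reveal}, is the first step.

\begin{Thm}\label{Thm:Order}
There are absolute constants $s,\kappa_1>0$ such that, if $d$ exceeds an absolute constant,
$$\E\phi(T+2\kappa_1S)\le\E\phi(\chi^2_d)\qquad\text{for all }\phi\in\Cs.$$
\end{Thm}

Passing from a class of test functions to tails usually costs a constant factor, as in \citet{Pin94}. This loss is avoided in Section \ref{Sec:Tails}.

\subsection{Two-by-two tables}

Each entry of a table is hypergeometric and hence distributed as a sum of independent Bernoulli variables \citep{VM82}. Such a sum $Y$ with mean $\mu>0$ and variance $V$ satisfies $V\le\mu$, $|\E(Y-\mu)^3|\le V$, $\E(Y-\mu)^4\le3V^2+V$ and
\begin{equation}\label{Eq:MGF}
\log\E e^{u(Y-\mu)}\le\mu(e^u-1-u),\qquad u\in\R.
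\end{equation}
By Chernoff's method, for $y>0$,
\begin{equation}\label{Eq:Bern}
\P(|Y-\mu|\ge y)\le2e^{-\frac{y^2}{2(\mu+y)}},\qquad
\P\Big(Y\log\frac Y\mu-Y+\mu\ge y\Big)\le2e^{-y}.
\end{equation}

The difference between $T$ and the log-likelihood ratio statistic is governed by $\omega(x):=\Lambda(x)-x\log x+x$, with $\omega(0)=0$. Binet's formula gives
$$\omega'(x)=\int_0^\infty g(u)e^{-xu}\,du,\qquad g(u)=\frac1u-\frac1{e^u-1}.$$
Here $g$ decreases from $\frac12$ to $0$, and $ug(u)$ increases from $0$ to $1$ and is of order $\min(u,1)$. It follows that $\omega$ is increasing and concave, that $-x\omega''(x)$ is decreasing, and that
\begin{equation}\label{Eq:Omega}
\omega'(x)\le\min\Big(\frac1{2x},\frac C{\sqrt x}\Big),\qquad \frac c{x(1+x)}\le-\omega''(x)\le\frac C{x(1+x)}.
\end{equation}
The next lemma is the source of the bias. Integral representations of the type used in its proof are familiar from entropy calculations \citep[see][]{Che17}.

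\begin{Lemma}\label{Lemma:LogFact}
A sum $Y$ of independent Bernoulli variables with mean $\mu>0$ and variance $V$ satisfies
$$\E\Lambda(Y)-\Lambda(\mu)\le V\omega'(\mu)\le\frac V{2\mu}\Big(1-\frac1{6\mu+2}\Big).$$
\end{Lemma}

\begin{proof}
Let $\nu(du)=du/(u(e^u-1))$ on $(0,\infty)$. Since $\Lambda''(x)=\int u^2e^{-xu}\nu(du)$, the left-hand side equals $\int(\E e^{-uY}-e^{-u\mu})\,\nu(du)$. Let $p_i>0$ be the success probabilities, and put $v(u,p)=-p^{-1}\log(1-p+pe^{-u})\le u$. By Jensen's inequality,
$$\E e^{-uY}-e^{-u\mu}=e^{-\sum_ip_iv(u,p_i)}-e^{-u\mu}\le\sum_i\frac{p_i}\mu\big(e^{-\mu v(u,p_i)}-e^{-\mu u}\big).$$
With $I(y,p)=\{u>y: v(u,p)<y\}$, Fubini's theorem yields
$$\E\Lambda(Y)-\Lambda(\mu)\le\sum_ip_i\int_0^\infty e^{-\mu y}\,\nu(I(y,p_i))\,dy.$$
For the first inequality, it remains to show $\nu(I(y,p))\le(1-p)g(y)$, which is trivial if $p=1$. Otherwise, let $z=(1-e^{-py})/p$ and $u(\tau)=-\tau^{-1}\log(1-\tau z)$. The condition $v(u,p)<y$ means $1-e^{-u}<z$. Hence $u(\tau)$ starts at $u(p)=y$ and traverses $I(y,p)$ as $\tau$ increases from $p$ to $\tau_*=\min(1,1/z)$. Since $u'=(e^{\tau u}-1-\tau u)/\tau^2\le e^u-1-u$,
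$$\nu(I(y,p))\le\int_p^{\tau_*}g(u(\tau))\,d\tau\le(1-p)g(y).$$

Comparing power series shows that $(6-2u)(e^u-1)\le6u+u^2$, that is, $1-2g(u)\ge u/(6+u)$. For a standard exponential variable $W$, the Cauchy--Schwarz inequality now gives
$$1-2\mu\omega'(\mu)\ge\E\frac W{6\mu+W}\ge\frac{(\E W)^2}{\E(W(6\mu+W))}=\frac1{6\mu+2}.$$
\end{proof}

Summing over the categories gives $\E T\le m-1-\sum_j(1-\pi_j)/(6n\pi_j+2)$ for every multinomial distribution.

Now consider a $2\times2$ table with grand total $A$ and first column $(X,a-X)$. Let $\mu=\E X$ and $\xi=X-\mu$, let $G=2\sum_{\text{cells}}x\log(x/e)$ be the log-likelihood ratio statistic, and put
$$H:=G+2\big(\omega(X)-\omega(\mu)+\omega(a-X)-\omega(a-\mu)\big).$$
If an expected count vanishes, the table is deterministic and $G=H=0$. Otherwise, define $\sigma$ by $\sigma^{-2}=\sum_{\text{cells}}1/e$, so that the smallest expected count lies in $[\sigma^2,4\sigma^2]$. From \eqref{Eq:Bern}, \eqref{Eq:Omega} and $(\sqrt x-\sqrt\mu)^2\le x\log(x/\mu)-x+\mu$, one obtains
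\begin{equation}\label{Eq:GTail}
\P(G\ge y)\le8e^{-y/8},\qquad|H-G|\le C\sqrt G.
\end{equation}

\begin{Lemma}\label{Lemma:Mean}
Let $c_0=1/48$. There are absolute constants $C_0$ and $J$ such that
$$\E H\le1+\frac{C_0}{1+\min(\mu,a-\mu)}\ \text{ if }\ \frac aA\le\frac12,\qquad
\E H\le1-\frac{c_0}{1+\mu}\ \text{ if }\ \frac aA\le\frac1J.$$
\end{Lemma}

\begin{proof}
Assume that the table is not deterministic. Let $\gamma=a/A\le\frac12$, $\rho=\mu/a$ and $\mu_*=\min(\mu,a-\mu)$, which is the smallest expected count. All cells have the same variance $V$. The four ratios $V/e$ equal $A/(A-1)$ times the weights $(1-\rho)(1-\gamma)$, $\rho(1-\gamma)$, $(1-\rho)\gamma$ and $\rho\gamma$, which sum to one. The cell of the first column with mean $\mu_*$ has weight at least $\frac14$, and the second column has total weight $\gamma$.

A cell $Y$ of the first column contributes $2(\E\Lambda(Y)-\Lambda(e))$ to $\E H$, which is bounded by Lemma \ref{Lemma:LogFact}. A cell of the second column contributes
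$$2\E\Big(Y\log\frac Ye\Big)\le\frac Ve\Big(1+\frac C{1+e}\Big).$$
For $e<1$, this follows from $y\log y\le y(y-1)$. For $e\ge1$, it follows from the moment bounds above and $y\log y\le(y-1)+\frac12(y-1)^2-\frac16(y-1)^3+C(y-1)^4$. Finally, $1/(A-1)\le2\gamma/a\le4\gamma/(1+\mu_*)$. Altogether, $\E H\le1-(\frac1{24}-C\gamma)/(1+\mu_*)$, which implies both claims.
\end{proof}

The next two lemmas concern tables with large expected counts.

\begin{Lemma}\label{Lemma:Smooth}
Let $\sigma\ge1$, and let $Y=G+L\xi+\theta$ or $Y=H+L\xi+\theta$, where $|L|,|\theta|\le M\sigma^{-2}$. If $\phi\colon\R\to\mathbb C$ is twice continuously differentiable with $|\phi^{(k)}(y)|\le e^{\eta|y|}$ for $k=0,1,2$, then
$$|\E\phi(Y)-\E\phi(Z^2)|\le C_M\sigma^{-2},$$
where $C_M$ depends only on $M$.
\end{Lemma}

\begin{Lemma}\label{Lemma:Lattice}
There is an integer $B\ge6$ with the following property. Consider a $2\times2B$ table with log-likelihood ratio statistic $G$ and all expected counts at least $\lambda\ge1$. Let its first row have entries $X_j$ with means $\mu_j$, and let $U=G+\sum_j\beta_j(X_j-\mu_j)$, where $|\beta_j|\le2/\mu_j$. Then
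$$|\P(U\ge u)-Q_{2B-1}(u)|\le C\lambda^{-1}e^{-\eta u/2}\qquad\text{for all }u\ge0.$$
\end{Lemma}

The proofs are given in Appendices \ref{App:Smooth} and \ref{App:Lattice}. From now on, $J$ is taken to be an integer with $J\ge2B$.

\subsection{Revealing a table cell by cell}\label{Sec:Reveal}

Fix a row $i<r$ and condition on the rows above it. Let $a_j$ be the column totals of rows $i,\dots,r$, and relabel the columns such that $a_1\le\dots\le a_m$. Write $X_j=X_{ij}$ and
$$p=\frac{n_i}{n_i+\dots+n_r}\le\frac12,\qquad\lambda_j=pa_j,\qquad\eps_j=\frac1{1+\lambda_j}.$$
The vectors $(X_j)_j$ and $(a_j-X_j)_j$ form a $2\times m$ table that follows the table model, and $X_j$ has mean $\lambda_j$. Let $G$ be its log-likelihood ratio statistic. With the weights $w_k=n_k/(n_{i+1}+\dots+n_r)$, $k>i$, define
$$\Omega_j(x)=\omega(x)+\sum_{k>i}\omega(w_k(a_j-x)),\qquad\Omega^0_j(x)=\omega(x)+\omega(a_j-x).$$
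Let $\Phi_i=2\sum_{k,j}\Lambda(\E(X_{kj}\mid\text{rows }1,\dots,i-1))$. Then $T=\Phi_r-\Phi_1$. Inserting $\Lambda(x)=x\log x-x+\omega(x)$ and using $\sum_j(X_j-\lambda_j)=0$ gives
\begin{equation}\label{Eq:Row}
\Phi_{i+1}-\Phi_i=G+2\sum_j\big(\Omega_j(X_j)-\Omega_j(\lambda_j)\big).
\end{equation}
The following lemma, proven in Appendix \ref{App:Major}, splits each summand into a linear part and a penalty.

\begin{Lemma}\label{Lemma:Major}
There is an absolute constant $\lambda_0\in(0,1]$ such that, for every $j$, there exist $\beta_j,\beta_j'\in[0,C\eps_j]$ and a function $b_j$ on $[0,a_j]$ with
$$2\big(\Omega_j(x)-\Omega_j(\lambda_j)\big)\le\beta_j(x-\lambda_j)-b_j(x),$$
for which $b_j+2\Omega_j^0$ is affine with slope $\beta_j'$ and the following hold.
\begin{enumerate}[label=\alph*)]
\item If $\lambda_j\le\lambda_0$, then $b_j(x)\ge x-c_0/4$.
\item If $\lambda_j>\lambda_0$, then $\beta_j\le1/\lambda_j$,
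$$b_j(x)\ge c\eps_j\frac{(x-\lambda_j)^2}{x+\lambda_j}\quad\text{and}\quad b_j(x)\ge2\omega(\lambda_j)-2\omega(\min(x,a_j-x))-1.$$
\end{enumerate}
In particular, $b_j\ge-\eps_j$.
\end{Lemma}

Reveal $X_1,\dots,X_{m-1}$ in turn, and let $A_j=a_j+\dots+a_m$. At step $j$, given the past, column $j$ and the union of the later columns form a $2\times2$ table with
$$\frac{a_j}{A_j}\le\frac1{m-j+1},\qquad\mu_j=\frac{a_j}{A_j}(X_j+\dots+X_m).$$
Let $\xi_j$, $G_j$ and $H_j$ refer to this table. The classical partition of a table \citep{Lan49} is exact for the log-likelihood ratio, that is, $G=\sum_{j<m}G_j$. Taking successive conditional expectations gives
$$\sum_{j\le m}\beta_j(X_j-\lambda_j)=\sum_{j<m}(\beta_j-\bar\beta_j)\xi_j,\qquad\bar\beta_j=\sum_{l>j}\frac{a_l\beta_l}{A_{j+1}}.$$

Let $c_1>0$, $C_1\ge1$ and $\lambda_1\ge8$ be constants to be chosen. Call step $j$ \emph{early} if $j\le m-J$ and \emph{late} otherwise. Put $\theta_j=c_1\eps_j$ for early steps and $\theta_j=-C_1\eps_j$ for late steps, and define
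\begin{equation}\label{Eq:Delta}
\Delta_j:=G_j+(\beta_j-\bar\beta_j)\xi_j-b_j(X_j)+\theta_j=H_j+L_j\xi_j-b_j(\mu_j)+\theta_j,
\end{equation}
where $L_j=\beta_j-\bar\beta_j-\beta_j'$. The ordering of the columns ensures $|L_j|\le C\eps_j$. Call the step \emph{regular} if
$$\lambda_j\ge\lambda_1\quad\text{and}\quad|\mu_j-\lambda_j|\le\lambda_j/2,$$
which is determined by the past. Let $D_j=\Delta_j+b_j(\mu_j)$ for regular steps and $D_j=\Delta_j$ otherwise, so that $D_j\ge\Delta_j$. In a regular step, all four expected counts are at least $\lambda_j/2$ and $\sigma^2\in[\lambda_j/8,3\lambda_j/2]$. Hence Lemma \ref{Lemma:Smooth} applies to $D_j$ with an error of at most $C\eps_j$.

\begin{Lemma}\label{Lemma:Step}
The absolute constants $\lambda_1,c_1,C_1$ and $s\in(0,\eta/2]$ can be chosen such that every step satisfies
$$\E(\phi(D_j)\mid\text{past})\le\E\phi(Z^2)\qquad\text{for all }\phi\in\Cs.$$
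\end{Lemma}

\begin{proof}
The index $j$ and the conditioning are omitted. It is shown first that, for some $c_2>0$,
\begin{equation}\label{Eq:Drift}
\E D\le\begin{cases}1-c_2\eps&\text{in a regular step},\\1-2c_2(1+\eps\mu)&\text{otherwise.}\end{cases}
\end{equation}

Suppose that $\lambda\ge\lambda_1$ and $|\mu-\lambda|>\lambda/2$. Then $|\mu-\lambda|\ge(\mu+\lambda)/5$, and Lemma \ref{Lemma:Major} b) gives $b(\mu)\ge c_3(1+\eps\mu)$ with $c_3$ independent of $\lambda_1$. Moreover, $C_0/(1+\min(\mu,a-\mu))\le b(\mu)/2$. This is clear if the minimum exceeds $2C_0/c_3$. Otherwise, it follows from the second bound on $b$ once $\lambda_1$ is fixed large enough, since $\omega$ is unbounded. By Lemma \ref{Lemma:Mean}, $\E D\le1-b(\mu)/2+c_1$, which suffices if $c_1\le c_3/4$.

Suppose that $\lambda<\lambda_1$. Then $b(\mu)+c_0/(1+\mu)\ge c_4(1+\mu)$. For $\lambda\le\lambda_0$, this follows from Lemma \ref{Lemma:Major} a) and $1/(1+\mu)\ge1-\mu$. For $\lambda>\lambda_0$, use $b\ge0$ if $\mu\le2\lambda_1$ and $b(\mu)\ge c\mu$ otherwise. If $c_1\le c_4/2$ and $C_1\ge(C_0+c_0)(1+\lambda_1)$, Lemma \ref{Lemma:Mean} gives $\E H+\theta\le1-c_0/(1+\mu)+c_4/2$ for early and late steps alike. Thus $\E D\le1-c_4(1+\mu)/2$.

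Finally, a regular step has $\E D\le1-(2c_0/3-c_1)\eps$ if it is early and $\E D\le1-(C_1-2C_0)\eps$ if it is late. Taking also $c_1\le c_0/3$ proves \eqref{Eq:Drift}. All constants except $s$ are now fixed.

Let $\phi\in\Cs$. Then $e^{-s|y|}\phi'(x)\le\phi'(x+y)\le e^{s|y|}\phi'(x)$, and so
\begin{equation}\label{Eq:Envelope}
\phi'(x)\frac{1-e^{-sy}}s\le\phi(x+y)-\phi(x)\le\phi'(x)\frac{e^{sy}-1}s,\qquad x,y\in\R.
\end{equation}
In a regular step, apply Lemma \ref{Lemma:Smooth} to $\phi(y)-\phi(0)-\phi'(0)y$. This function and its first two derivatives are bounded by $Cs\phi'(0)e^{\eta|y|}$. Hence, for small $s$,
$$\E\phi(D)-\E\phi(Z^2)\le\phi'(0)(\E D-1+Cs\eps)\le0.$$
In any other step, $D-\E D=(H-\E H)+L\xi$. By \eqref{Eq:MGF}, \eqref{Eq:GTail} and the Cauchy--Schwarz inequality, $\log\E e^{s(D-\E D)}\le Cs^2(1+\eps^2\mu)$ for small $s$. With $x=1-c_2$, it follows from \eqref{Eq:Drift} that $\E e^{s(D-x)}\le1$ for small $s$. Likewise, $\E e^{-s(Z^2-x)}\le1$ for small $s$, since $\E Z^2>x$. By \eqref{Eq:Envelope}, $\E\phi(D)\le\phi(x)\le\E\phi(Z^2)$.
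\end{proof}

Running through rows $1,\dots,r-1$ produces exactly $d$ steps. Number them consecutively, and let $W_k=D_1+\dots+D_k$.

\begin{proof}[Proof of Theorem \ref{Thm:Order}]
Within a row, \eqref{Eq:Row} and Lemma \ref{Lemma:Major} give
$$\Phi_{i+1}-\Phi_i+\sum_{j<m}\theta_j-\eps_m\le\sum_{j<m}\Delta_j.$$
As $\eps_j$ is nonincreasing in $j$, the last $J$ columns carry at most a fraction $J/m$ of $\sum_j\eps_j$. For large $m$, therefore, $\sum_{j<m}\theta_j-\eps_m\ge\frac{c_1}2\sum_j\eps_j$. The rows $i\le\lceil r/2\rceil$ carry at least half of $S$. They satisfy $n_i+\dots+n_r\ge N/2$, so that $\lambda_j\le2e_{ij}$. Hence the $\eps_j$ of all rows sum to at least $S/4$, and with $\kappa_1=c_1/16$,
\begin{equation}\label{Eq:Sum}
T+2\kappa_1S\le\Delta_1+\dots+\Delta_d\le W_d.
\end{equation}
If $\phi\in\Cs$, then $y\mapsto\E\phi(w+y+\chi_l^2)$ belongs to $\Cs$ for all $w$ and $l$. By Lemma \ref{Lemma:Step}, the variables $D_k,\dots,D_1$ can thus be replaced one at a time by independent copies of $Z^2$, as in Lindeberg's method. This gives
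\begin{equation}\label{Eq:Partial}
\E\phi(W_k)\le\E\phi(\chi_k^2)\qquad\text{for }0\le k\le d,\ \phi\in\Cs,
\end{equation}
and the theorem follows since $\phi$ is nondecreasing.
\end{proof}

\subsection{From test functions to tails}\label{Sec:Tails}

Let $\ell(y)=1/(1+e^{-sy/16})$, which belongs to $\Cs$. The following facts on the chi-square distribution are verified in Appendix \ref{App:Chi}.

\begin{Lemma}\label{Lemma:Chi}~
\begin{enumerate}[label=\alph*)]
\item For $k\ge5$, the function $y\mapsto Q_k(k-y)+\delta_k\ell(y)$ belongs to $\Cs$ for some $0\le\delta_k\le Ce^{-ck}$.
\item Let $d\ge3$, $d-1\le t\le(1+\kappa)d$ with $\kappa\le1$, and $h=-Q_d'(t)/Q_d(t)$. Then $Q_d(t+y)\le Q_d(t)e^{-hy}$ for all $y\in\R$, and
$$c/\sqrt d\le h\le C(\kappa+1/\sqrt d),\qquad Q_d(t)\ge e^{-Cdh^2}.$$
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Let $\kappa\le\kappa_1$ be small and $d$ large, so that $h$ is as small as needed. None of the constants below depends on $\kappa$. Put $\alpha=Q_d(t)$ and $t'=t+\kappa_1S$. It suffices to show that
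$$P:=\P(T+2\kappa_1S\ge t')\le\alpha.$$
By Lemma \ref{Lemma:Chi} b), for $h\le s/32$,
\begin{equation}\label{Eq:Logistic}
\E\ell(\chi^2_d-t')=\int Q_d(t'+y)\ell'(y)\,dy\le C\alpha e^{-\kappa_1hS}.
\end{equation}
Theorem \ref{Thm:Order} gives $P\le2\E\ell(\chi_d^2-t')$, which settles the case that $hS$ exceeds a suitable constant $C_2$. Assume from now on that $hS\le C_2$. Then $S\le C\sqrt d$.

\emph{The last steps are regular.} Let $\zeta=d/(4S)$ if $S\ge1/d$ and $\zeta=1/(2S)$ otherwise. In both cases, $\zeta\ge cdh$, $\zeta\ge c\sqrt d$ and $1/(2S)\le\zeta\le d/(4S)$. Let $\mathcal E$ be the event that $|X_{ij}-e_{ij}|\le(e_{ij}+\zeta)/100$ for all cells. By \eqref{Eq:Bern} and $rm\le4d$, for small $h$ and large $d$,
\begin{equation}\label{Eq:Bad}
\P(\mathcal E^c)\le8de^{-c\zeta}\le\frac{e^{-Cdh^2}}{2\zeta d}\le\frac{\alpha S}d.
\end{equation}
On $\mathcal E$, row $i$ satisfies $|\lambda_j-e_{ij}|\le(e_{ij}+\zeta)/100$, since $p\sum_{k\ge i}e_{kj}=e_{ij}$ and $p(r-i+1)\le1$. This has two consequences. If $e_{ij}\ge\zeta$, then $\lambda_j\ge e_{ij}/2$. If $\lambda_j\ge\zeta/2$, then $e_{ij}+\zeta\le4\lambda_j$ and $|X_j-\lambda_j|\le\lambda_j/2$. In the latter case, the same holds for all later columns, and so step $j$ is regular.

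If column $j$ has one of the $\lceil m/2\rceil$ largest totals $n_j'$, at least $d/2$ cells have an expected count of at most $e_{r-1,j}$. Hence $e_{r-1,j}\ge d/(2S)-1\ge d/(4S)$. On $\mathcal E$, the last $\lfloor m/3\rfloor$ steps are therefore regular with $\lambda_j\ge d/(8S)$. If $S<1/d$, every cell has $e_{ij}\ge1/S-1\ge\zeta$, and all steps are regular with $\lambda_j\ge1/(4S)$ on $\mathcal E$. Let $\eps^*_k$ be the value of $\eps_j$ at step $k$ if this step is regular, and $1$ otherwise. In summary, on $\mathcal E$,
\begin{equation}\label{Eq:EpsStar}
\eps^*_{d-k}\le8S/d\ \text{ for }k<\lfloor m/3\rfloor,\qquad\eps^*_{d-k}\le4dS\ \text{ for all }k.
\end{equation}

\emph{Replacing the last steps.} Let $K=2B-1$ and $P_k=\E Q_k(t'-W_{d-k})$ for $K\le k\le d$. The last $K$ steps are late, and so $\theta_j-b_j\le0$ for each of them. By \eqref{Eq:Delta} and \eqref{Eq:Sum},
$$T+2\kappa_1S\le W_{d-K}+U,$$
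where $U$ is the sum of $G_j+(\beta_j-\bar\beta_j)\xi_j$ over these steps. Given the first $d-K$ steps, $U$ is the statistic of Lemma \ref{Lemma:Lattice} for the remaining $2\times2B$ table. Suppose that step $d-K+1$ is regular with $\lambda_j\ge d/(8S)$. This event is determined by the first $d-K$ steps and contains $\mathcal E$. On it, each remaining column $l$ has expected counts of at least $\lambda_l/2$, the first of which is at most $3\lambda_l/2$, and $0\le\beta_l\le1/\lambda_l$. Thus the lemma applies with $\lambda=d/(16S)$. Since $e^{-\eta u/2}\le2\ell(-u)$ for $u\ge0$ and $Q_K(u)=1$ for $u<0$,
\begin{equation}\label{Eq:Last}
P\le P_K+\frac{CS}d\,\E\ell(W_{d-K}-t')+\P(\mathcal E^c)\le P_K+\frac{C\alpha S}d
\end{equation}
by \eqref{Eq:Partial}, \eqref{Eq:Logistic} and \eqref{Eq:Bad}.

\emph{Replacing the other steps.} For $K\le k<d$, let $w=W_{d-k-1}+k-t'$ and $F(y)=Q_k(k-y)$. Then $P_k=\E F(w+D_{d-k})$ and $P_{k+1}=\E F(w+Z^2)$. Applying Lemma \ref{Lemma:Step} to $(F+\delta_k\ell)(w+\cdot)$ gives
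$$P_k-P_{k+1}\le\delta_k\,\E\big(\ell(w+Z^2)-\ell(w+D_{d-k})\big)\le C\delta_k\,\E\big(\eps^*_{d-k}\,\ell(w)\big).$$
For the second inequality, note that $\ell(w+y)$ and its first two derivatives are bounded by $\ell(w)e^{\eta|y|}$. Use Lemma \ref{Lemma:Smooth} if the step is regular and $\ell\ge0$ otherwise. By \eqref{Eq:Partial}, $Q_{k+1}(k)\ge\frac12$ and \eqref{Eq:Logistic},
$$\E\ell(w)\le\E\ell(\chi^2_{d-k-1}+k-t')\le2\E\ell(\chi_d^2-t')\le C\alpha.$$
Summing over $k$ with \eqref{Eq:Bad}, \eqref{Eq:EpsStar} and $m\ge\sqrt d$ yields
\begin{equation}\label{Eq:Others}
P_K-P_d\le C\alpha S\big(1/d+de^{-cm}\big)\le C\alpha S/d.
\end{equation}

\emph{Conclusion.} As $hS\le C_2$, one has $P_d=Q_d(t')\le\alpha e^{-\kappa_1hS}\le\alpha(1-cS/\sqrt d)$. Together with \eqref{Eq:Last} and \eqref{Eq:Others},
$$P\le\alpha\Big(1-\frac{cS}{\sqrt d}+\frac{CS}d\Big),$$
which is at most $\alpha$ once $d$ exceeds an absolute constant.
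\end{proof}

\section{Application}\label{Sec:4}

\subsection{A criterion for accuracy}

By Corollary \ref{Cor:Valid}, small expected counts cannot invalidate the asymptotic test if $d$ is large. They can, however, make it very conservative. The index $S$ determines exactly when this happens.

\begin{Cor}\label{Cor:Accuracy}
Fix $\alpha\in(0,\frac12]$, and consider any sequence of multinomial or table models with $d\to\infty$. Then $\P(T\ge\chi^2_{d,1-\alpha})\to\alpha$ if and only if $S/\sqrt d\to0$. In this case, $\max_x|p(x)-\tilde p(x)|\to0$.
\end{Cor}

\begin{proof}
For large $d$, Theorem \ref{Thm:Main} bounds the size by $Q_d(\chi^2_{d,1-\alpha}+\kappa\min(S,\sqrt d))$. Necessity follows from the central limit theorem.

For sufficiency, note that $\Lambda$ lies above its cubic Taylor polynomials, since $\Lambda^{(4)}>0$. Furthermore, $\Lambda''(x)\ge1/(1+x)$ and $|\Lambda'''(x)|\le3/(1+x)^2$. A cell with mean $e>0$ and variance $V$ therefore contributes at least $(V/e)(1-\frac1{1+e})^2$ to $\E T$. In a table, $V/e\ge(1-n_i/N)(1-n'_j/N)$. These products are at most one, and their sum over all cells is $d$. Hence $\E T\ge d-2S$. This bound and Theorem \ref{Thm:Order} pass to the multinomial model by the limit in Section \ref{Sec:Reduction}.

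Let $F$ rise from $0$ to $1$ over an interval of length $w\ge1$, with $|F'|,|F''|\le C/w$. For a suitable absolute constant $C'$, both functions $y\mapsto C'y/w\pm F(y)$ belong to $\Cs$. Theorem \ref{Thm:Order} gives
$$|\E F(T)-\E F(\chi^2_d)|\le C'(d-\E T)/w\le2C'S/w.$$
The density of $\chi^2_d$ is at most $C/\sqrt d$. Choosing $w=1+(S\sqrt d)^{1/2}$ yields
$$\sup_t|\P(T\ge t)-Q_d(t)|\le C(S/\sqrt d)^{1/2}+C/\sqrt d.$$
\end{proof}

In particular, any $o(\sqrt d)$ cells may have arbitrarily small expected counts. For the uniform multinomial hypothesis, $S=m^2/(m+n)$, and the condition reads $n/m^{3/2}\to\infty$.

\subsection{Confidence regions}

Inverting the exact multinomial test gives the level set region $\{\pi: p(x,\pi)>\alpha\}$, where the dependence on the null hypothesis is now made explicit. Such regions were studied by \citet{CC09}, and \citet{MTN21} established their minimal average volume. Checking whether they contain a given $\pi$ amounts to an exact test. If $\alpha\le\frac12$ and $m-1\ge C_*\log(1/\alpha)$, Corollary \ref{Cor:Valid} shows that, within the open simplex, the level set region is contained in
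$$\{\pi: T(x,\pi)<\chi^2_{m-1,1-\alpha}\}.$$
This region has coverage at least $1-\alpha$ for every $n$, its coverage tends to $1-\alpha$ as $n\to\infty$, and membership is decided by $\Oh(m)$ evaluations of the logarithm and the Gamma function.

\section{Concluding Remarks}

Under probability ordering, the chi-square test keeps its level for all sample sizes, null distributions and margins once $d\ge C_*\log(1/\alpha)$. Exact computation is most expensive when $d$ is large. There it is no longer needed for validity, although it still gives a less conservative test when $S$ is not small compared with $\sqrt d$.

The constants are effective, but have not been evaluated, and the present proof would give large values. In particular, the theorem does not certify the case of five categories simulated by \citet{Res23}. Determining the least number of degrees of freedom that suffices at a conventional level such as $\alpha=0.05$ remains open.

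\appendix

\section{Proof of Lemma \ref{Lemma:Smooth}}\label{App:Smooth}

In the appendices, $\pi$ denotes the circle constant. In this one, constants may depend on $M$.

\begin{proof}
By \eqref{Eq:GTail}, $|Y|\le2G+|L\xi|+C$. Applying \eqref{Eq:MGF} to the cell with the smallest mean, together with \eqref{Eq:GTail} and the Cauchy--Schwarz inequality, gives $\E e^{2\eta|Y|}\le C$. Hence $\sigma$ may be assumed large.

Let $z=\xi/\sigma$. The cells equal $e\pm\sigma z$. With $\Psi(z)=\sum_{\text{cells}}(\omega(e\pm\sigma z)-\omega(e))$, the probability of a value $z$ is
\begin{equation}\label{Eq:pmf}
(\sigma I)^{-1}\exp(-G(z)/2-\Psi(z))
\end{equation}
for a normalizing constant $I$. For real $|z|\le\sigma/2$, every cell lies between $e/2$ and $3e/2$. Differentiation and \eqref{Eq:Omega} give $G(0)=G'(0)=0$, $G''(0)=2$ and, in this range,
\begin{equation}\label{Eq:Derivs}
\tfrac43\le G''\le4,\qquad|G'''|+|\Psi'|\le C\sigma^{-1},\qquad|G^{(4)}|+|\Psi''|\le C\sigma^{-2}.
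\end{equation}
The function $H-G$ obeys the same bounds as $\Psi$. As $G$ is convex, $|z|>\sigma^{1/3}$ implies $G\ge\frac23\sigma^{2/3}$. By \eqref{Eq:GTail} and the Cauchy--Schwarz inequality, these values contribute $\Oh(\sigma^{-2})$ to $\E\phi(Y)$.

For $|z|\le\sigma^{1/3}$, Taylor expansion gives
$$Y=z^2+\frac{p_1(z)}\sigma+\Oh\Big(\frac{1+z^4}{\sigma^2}\Big),\qquad
\frac G2+\Psi=\frac{z^2}2+\frac{p_2(z)}\sigma+\Oh\Big(\frac{1+z^4}{\sigma^2}\Big),$$
where $p_1,p_2$ are odd polynomials of degree at most three with bounded coefficients. All corrections are $\Oh(1)$, and so
$$\phi(Y)e^{-G/2-\Psi}=F_0(z)+\sigma^{-1}F_1(z)+\Oh(\sigma^{-2}e^{-z^2/4}),$$
where $F_0(z)=\phi(z^2)e^{-z^2/2}$ and $F_1(z)=(\phi'(z^2)p_1(z)-\phi(z^2)p_2(z))e^{-z^2/2}$. Sum over the lattice of mesh $1/\sigma$ and divide by $\sigma$. Extending the sums of $F_0$ and $F_1$ to the whole lattice costs $\Oh(\sigma^{-2})$. By the Euler--Maclaurin formula, the Riemann sum of $F_0$ differs from its integral by at most $C\sigma^{-2}\int|F_0''|$. The Riemann sum of $F_1$ is at most $\sigma^{-1}\int|F_1'|$ in absolute value, since $F_1$ is odd. The total is thus $\sqrt{2\pi}\,\E\phi(Z^2)+\Oh(\sigma^{-2})$. The case $\phi=1$ gives $I=\sqrt{2\pi}+\Oh(\sigma^{-2})$, and the claim follows.
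\end{proof}

\section{Proof of Lemma \ref{Lemma:Lattice}}\label{App:Lattice}

The rate $1/\lambda$ corresponds to the optimal error in the lattice point problem for ellipsoids. The idea of obtaining it from the level sets of the characteristic function is taken from \citet{BG97}. The following form of Weyl's inequality is the cubic case of \citet[Proposition 4.3]{GT12}, written in monomial coefficients. There is an absolute constant $k_0$ such that, for $0<\delta<\frac12$, $N\ge1$ and real $\alpha_1,\alpha_2,\alpha_3$,
\begin{equation}\label{Eq:Weyl}
\Big|\sum_{n=1}^Ne^{2\pi\ii(\alpha_1n+\alpha_2n^2+\alpha_3n^3)}\Big|\ge\delta N
\quad\Longrightarrow\quad\|q\alpha_2\|\le\frac{\delta^{-k_0}}{N^2}
\end{equation}
for some integer $1\le q\le\delta^{-k_0}$. Here $\|\cdot\|$ is the distance to the nearest integer. Let $z_0=\eta/2$ and $k_1=3k_0+6$.

\begin{Lemma}\label{Lemma:Level}
In a $2\times2$ table with $\sigma\ge1$, let $Y=G+L\xi$ with $|L|\le M\sigma^{-2}$, and let $\varphi(\tau)=\E e^{(z_0+\ii\tau)Y}$. For $0<\delta\le\frac12$, the set $E_\delta=\{|\tau|\le\sigma^2:|\varphi(\tau)|\ge\delta\}$ has Lebesgue measure at most $C_M\delta^{-k_1}$, and $\min(|\tau|,\sigma^2/|\tau|)\le C_M\delta^{-k_1}$ on $E_\delta$.
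\end{Lemma}

\begin{proof}
Constants in this proof may depend on $M$. Both claims are trivial if $\delta\sigma$ is bounded, so assume that it is large. Write $X=\lfloor\mu\rfloor+n$, and for real $|n|\le\sigma^2/4$ let $Y=p(n)+R(n)$, where $p$ is the cubic Taylor polynomial at $n=0$. By \eqref{Eq:Derivs}, $v:=4\pi/p''(0)$ is of order $\sigma^2$, and $|\tau R'(n)|\le C|n|^3/\sigma^4$ for $|\tau|\le\sigma^2$. Let $w(n)$ be the product of \eqref{Eq:pmf} and $e^{z_0Y+\ii\tau R(n)}$. Again by \eqref{Eq:Derivs},
$$|w(n)|\le C\sigma^{-1}e^{-cn^2/\sigma^2},\qquad|w'(n)|\le C\sigma^{-1}(1+|n/\sigma|^3)|w(n)|\le C\sigma^{-2}e^{-2|n|/\sigma}.$$
The values $n=0$ and $|n|>\sigma^2/4$ contribute $\Oh(1/\sigma)$ to $\varphi(\tau)$, the latter by \eqref{Eq:GTail}. Summation by parts on either side of zero gives
$$|\varphi(\tau)|\le\frac C\sigma+\frac C\sigma\max_{N\ge1,\,\pm}e^{-N/\sigma}\Big|\sum_{n=1}^Ne^{\ii\tau p(\pm n)}\Big|.$$
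If $\tau\in E_\delta$, one of these sums has modulus at least $c\delta\sigma e^{N/\sigma}\ge c\delta\max(\sigma,N)$. In particular, $N\ge c\delta\sigma$. Apply \eqref{Eq:Weyl} with $\alpha_2=\tau/v$. For $\varrho=C\delta^{-k_0-2}$, there are integers $1\le q\le\varrho$ and $|l|\le Cq$ with $|\tau-vl/q|\le\varrho$. Hence $E_\delta$ has measure at most $C\varrho^3$. Moreover, $|\tau|>\varrho$ forces $l\ne0$ and thus $2|\tau|\ge v/\varrho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma:Lattice}]
Fix an integer $B\ge2k_1+2$, and let $K=2B-1$. Group the columns into $B$ pairs, and reveal the table by $K$ successive splits of a set of columns into two parts. The first $B-1$ splits separate the pairs from one another, and the last $B$ split the pairs. Given the past, a split of $I$ into $I'$ and $I''$ is a $2\times2$ table. As in Section \ref{Sec:Reveal}, $U=Y_1+\dots+Y_K$, where
$$Y_k=G_k+(\beta_{I'}-\beta_{I''})\xi_k,\qquad\beta_I=\sum_{j\in I}\frac{\beta_j\mu_j}{\mu_I},\qquad\mu_I=\sum_{j\in I}\mu_j.$$
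Let $U_k=Y_1+\dots+Y_k$. Its linear part is a conditional expectation of $\sum_j\beta_j(X_j-\mu_j)$. By \eqref{Eq:MGF}, \eqref{Eq:GTail} and the inequalities of Jensen and H\"older,
\begin{equation}\label{Eq:UMom}
\E e^{2\eta|U_k|}\le C.
\end{equation}
By Markov's inequality, it may thus be assumed that $\lambda\ge8$.

Call a split good if both row totals of $I$ are within a factor of two of their means. This is determined by the past and fails with probability at most $Ce^{-c\lambda}$ by \eqref{Eq:Bern}. A good split has $\lambda/8\le\sigma^2\le2\min(\mu_{I'},\mu_{I''})$. Since $|\beta_I|\le4B/\mu_I$ for every set $I$, Lemmas \ref{Lemma:Smooth} and \ref{Lemma:Level} apply to it with $M=16B$. Let $\psi(z)=\E e^{zZ^2}=(1-2z)^{-1/2}$. Replace $Y_k,\dots,Y_1$ in turn, using Lemma \ref{Lemma:Smooth} for good splits and \eqref{Eq:UMom} with the Cauchy--Schwarz inequality otherwise. This gives
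\begin{equation}\label{Eq:Low}
|\E e^{zU_k}-\psi(z)^k|\le C(1+|z|^2)/\lambda\qquad\text{for }|\operatorname{Re}z|\le\eta.
\end{equation}

Let $R(z)=\E e^{zU}-\psi(z)^K$, and let $z=z_0+\ii\tau$ with $1\le|\tau|\le\lambda/8$. Given the first $B-1$ splits, the last $B$ increments are independent. Denote their conditional transforms by $\varphi_1(\tau),\dots,\varphi_B(\tau)$. Then
$$R(z)=\psi^B\big(\E e^{zU_{B-1}}-\psi^{B-1}\big)+\E\Big(e^{zU_{B-1}}\Big(\prod_b\varphi_b-\psi^B\Big)\Big).$$
The first term is $\Oh(|\tau|^{2-B/2}/\lambda)$ by \eqref{Eq:Low}. The event that one of the last $B$ splits is not good contributes $\Oh(e^{-c\lambda})$ to the second term. Outside this event, Lemma \ref{Lemma:Smooth} and $|\varphi_b|\le C$ give
$$\frac1{|\tau|}\Big|\prod_b\varphi_b-\psi^B\Big|\le C\min\Big(\frac{|\tau|}\lambda,\frac1{|\tau|}\Big)\Big(|\psi|^{B-1}+\sum_b|\varphi_b|^{B-1}\Big).$$
The term with $|\psi|^{B-1}$ has integral $\Oh(1/\lambda)$. On the set $E_\delta$ of $\varphi_b$, the minimum is at most $C\delta^{-k_1}/\lambda$ by Lemma \ref{Lemma:Level}. Decomposing by $\delta=\frac12,\frac14,\dots$ bounds the integral of the term with $|\varphi_b|^{B-1}$ by $C\lambda^{-1}\sum_\delta\delta^{B-1-2k_1}\le C/\lambda$. By Fubini's theorem and \eqref{Eq:UMom},
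\begin{equation}\label{Eq:High}
\int_{1\le|\tau|\le\lambda/8}\frac{|R(z_0+\ii\tau)|}{|\tau|}\,d\tau\le\frac C\lambda.
\end{equation}

Let $\nu$ and $\nu_0$ be the distributions of $U$ and $\chi^2_K$, weighted by $e^{z_0y}$. Their masses lie in $[1,C]$ and differ by $R(z_0)=\Oh(1/\lambda)$. After normalization, their characteristic functions differ by
$$\frac{R(z)-R(z_0)\,(\psi(z)/\psi(z_0))^K}{\E e^{z_0U}},\qquad z=z_0+\ii\tau.$$
For $|\tau|\le1$, this is $\Oh(|\tau|/\lambda)$, since \eqref{Eq:Low} and Cauchy's estimate give $R'(z)=\Oh(1/\lambda)$. For $|\tau|\ge1$, use \eqref{Eq:High} and the decay of $\psi$. As $\nu_0$ has a bounded density, Esseen's smoothing inequality \citep[Section XVI.3]{Fel71} with cutoff $\lambda/8$ shows that $|(\nu-\nu_0)(I)|\le C/\lambda$ for every interval $I$. The claim follows from
$$\P(U\ge u)-Q_K(u)=\int_u^\infty z_0e^{-z_0y}\,(\nu-\nu_0)([u,y])\,dy.$$
\end{proof}

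\section{Proof of Lemma \ref{Lemma:Major}}\label{App:Major}

\begin{proof}
The index $j$ is omitted. Since $\omega'$ and $-x\omega''(x)$ are decreasing, the function $y\mapsto\sum_k\omega(w_ky)-\omega(y)$ is nondecreasing and concave. Hence $R=\Omega-\Omega^0$ is nonincreasing and concave. The ordering of the rows gives $w_k(a-\lambda)\ge\lambda$ for all $k>i$. For $\lambda>0$, the numbers $\Omega'(\lambda)$, $(\Omega^0)'(\lambda)$ and $-R'(\lambda)$ therefore lie in $[0,\omega'(\lambda)]$.

a) One has $R(x)-R(\lambda)\le\omega(\lambda)$ for all $x$. This follows from monotonicity if $\lambda=0$, and from concavity and $\lambda\omega'(\lambda)\le\omega(\lambda)$ otherwise. Fix $x_0>0$ with $2\omega(x_0)\le c_0/8$, and let $\beta=\beta'=1+2\omega'(x_0)$ and
$$b(x)=\beta(x-\lambda)-2\big(\Omega^0(x)-\Omega^0(\lambda)\big)-2\omega(\lambda).$$
Then the main inequality holds. Subadditivity of $\omega$ and $\omega(x)\le\omega(x_0)+\omega'(x_0)x$ give
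$$b(x)\ge\beta(x-\lambda)-2\omega(x)-2\omega(\lambda)\ge x-c_0/8-\beta\lambda_0-2\omega(\lambda_0),$$
which is at least $x-c_0/4$ if $\lambda_0$ is small.

b) Let $\beta=2\Omega'(\lambda)$ and $\beta'=2(\Omega^0)'(\lambda)$. Both lie in $[0,1/\lambda]\subset[0,C\eps]$. Put
$$b(x)=\beta'(x-\lambda)-2\big(\Omega^0(x)-\Omega^0(\lambda)\big).$$
The main inequality holds by concavity of $R$. Moreover, $b(x)=2\delta(x,\lambda)+2\delta(a-x,a-\lambda)$, where
$$\delta(x,y)=\omega(y)+\omega'(y)(x-y)-\omega(x)\ge\max\big(0,\omega(y)-\omega(x)-\tfrac12\big).$$
As $a-\lambda\ge\lambda$, this gives the second bound. By \eqref{Eq:Omega}, $\delta(x,\lambda)\ge c\eps(x-\lambda)^2/\lambda$ for $x\le2\lambda$. Convexity then gives $\delta(x,\lambda)\ge c\eps(x-\lambda)$ for $x\ge2\lambda$, and the first bound follows.
\end{proof}

\section{Proof of Lemma \ref{Lemma:Chi}}\label{App:Chi}

\begin{proof}
Let $q_k$ be the density of $\chi^2_k$. For $u>0$,
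$$-q_k'(u)/q_k(u)=(u-k+2)/(2u),\qquad q_k'=(q_{k-2}-q_k)/2.$$

a) Since $|\ell''|\le s\ell'/16$ and $\ell'(y)\ge ce^{-s|y|/16}$, it suffices to show
$$|q_k'(u)|\le sq_k(u)+Ce^{-ck}e^{-s|u-k|/16},\qquad u>0.$$
Let $k'=k-2$ and $y=u-k'$. If $|y|\le sk'$, then $|q_k'(u)|\le sq_k(u)$. Otherwise, use $v-\log(1+v)\ge\frac14\min(v^2,|v|)$ and $q_k(k')\le1$ to obtain
$$q_k(u)\le\exp\big(-\tfrac18\min(y^2/k',|y|)\big).$$
The minimum is $2$-Lipschitz in $y$ and nonincreasing in $k'$, so $q_{k-2}(u)$ obeys the same bound up to a constant factor. Hence $|q_k'(u)|\le Ce^{-s|y|/8}\le Ce^{-s^2k'/16}e^{-s|y|/16}$.

b) The functions $q_d$ and $Q_d$ are log-concave. This gives the first claim, and shows that the hazard rate $q_d/Q_d$ is nondecreasing and at least $-q_d'/q_d$. Let $\vartheta=(t-d+2)/d+1/\sqrt d$. By Stirling's formula, $h\ge q_d(d-1)\ge c/\sqrt d$, and therefore $h\ge c\vartheta$. On $[t,t+1/\vartheta]$, one has $-q_d'/q_d\le C\vartheta$, whence $Q_d(t)\ge cq_d(t)/\vartheta$ and $h\le C\vartheta$. Finally,
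$$Q_d(t)\ge Q_d(d-1)e^{-h(t-d+1)}\ge\tfrac12e^{-dh\vartheta}\ge e^{-Cdh^2}.$$
\end{proof}

\end{document}
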